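\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[mathscr]{euscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\Xs}{X^\star}
\newcommand{\Ys}{Y^\star}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{Deterministic Conditions for Identifying Varieties and Manifolds from Incomplete Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that an $r$-dimensional algebraic variety in $d$ generic linear coordinates is seen only through its projections onto a few sets of those coordinates. For every variety, we determine exactly which families of sets identify it. The characterization of Pimentel-Alarc\'on, Boston and Nowak for subspaces is the case of degree one. With sets of size $r+1<d$, a subspace needs $d-r$ projections, and every nonlinear variety needs exactly one more. We prove a matching characterization for compact real manifolds, and draw consequences for nonlinear matrix completion.
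\end{abstract}

\section{Introduction}
Low-dimensional models make it possible to learn from data with missing entries. Whatever the model, one must first ask whether it is determined by the coordinates that are observed together.

Pimentel-Alarc\'on, Boston and Nowak \cite{pbn} answered this question for a generic subspace. Their condition also appears in matroid theory and scene analysis \cite{lovasz,whiteley,raz}. It has since been carried over to finitely many observed vectors \cite{pbn2,tsakiris} and to structured subspaces such as polynomial codes \cite{lovett,yildiz,bdg}. All of these results concern one linear subspace. Beyond that case, there are sampling conditions for unions of subspaces in general position \cite{lie,scmd}, and bounds on the number of entries needed to identify the tensorized span of a variety when all sampling patterns of a given size are available \cite{ongie}. It is also known that two projections of a smooth variety of degree $D$ from generic points leave one spurious component, of degree $D(D-1)$ \cite{fkt,kaminski}.

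Here we remove the linearity assumption from the main theorem of \cite{pbn}. We give necessary and sufficient conditions for identifiability that apply to {\em every} sampling pattern and {\em every} variety of pure dimension, whether singular, reducible or contained in a small subspace. Only the coordinate system is generic. We also compute the exact degree of the ambiguity when it is finite, and we treat real manifolds that satisfy no polynomial equations.

\subsection*{Organization of the paper}
Section \ref{modelSec} sets up the model and states the results. Section \ref{proofSec} proves the main theorem. Section \ref{mcSec} applies it to matrix completion, and Section \ref{graphSec} relates its conditions to graph connectivity. The remaining proofs are in the appendix.

\section{Model and main results}
\label{modelSec}
Fix $1\le r<d$ and write $[n]=\{1,\dots,n\}$. A {\em variety} will be a nonempty complex affine algebraic set whose irreducible components all have dimension $r$. Its {\em degree} is the number of points it shares with a generic affine subspace of complementary dimension. For instance, a union of $K$ subspaces has degree $K$.

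Let $\Om$ be a $d\times N$ binary matrix. We identify its $i^{th}$ column with the set $\omega_i\subset[d]$ of its nonzero positions. The subscript $\omega$ denotes restriction of a vector, or of a set of vectors, to the coordinates in $\omega$. We wish to identify a variety $\Xs\subset\C^d$ from the projections $\Xs_{\omega_i}$, under two assumptions:
\begin{itemize}
\item[\textbf{A1}] $\Xs=UX$, where $X$ is arbitrary and fixed, and $U$ is a generic $d\times d$ matrix.
\item[\textbf{A2}] $|\omega_i|\ge r+1$ for every $i$.
\end{itemize}
{\em Generic} means outside a proper algebraic subset of $\C^{d\times d}$, which may depend on $X$. Almost every real matrix is generic, so for a subspace \textbf{A1} amounts to the ``almost every'' of \cite{pbn}. Assumption \textbf{A2} costs nothing, because $\Xs_\omega=\C^{\omega}$ when $|\omega|\le r$.

Let $\sS(\Xs,\Om)$ be the set of all varieties $Y\subset\C^d$, of any degree, such that $Y_{\omega_i}$ and $\Xs_{\omega_i}$ have the same Zariski closure for every $i$.

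\begin{example}
Let $d=3$, $r=1$,
\[
\Xs=\{(t,\,t^2,\,t^2+t)\},\qquad
\Om=\left[\begin{matrix}1&0\\1&1\\0&1\end{matrix}\right].
\]
This pattern identifies a generic line through the origin. It does not identify $\Xs$, because the curve $\{(t,t^2,t^2-t)\}$ has the same two projections. Adding the column $\{1,3\}$ removes the ambiguity.
\end{example}

For a nonempty set $B$ of columns, let $\omega_B=\bigcup_{i\in B}\omega_i$ and $m(B)=|\omega_B|$. The main theorem of \cite{pbn} says that $d-r$ columns of size $r+1$ identify almost every subspace if and only if
\begin{equation}
\label{hallEq}
m(B)\ \ge\ |B|+r
\end{equation}
for every $B$. To handle arbitrary patterns, define the {\em cost} of a partition $\cP$ of the columns as
\[
c(\cP)=\sum_{B\in\cP}\big(m(B)-r\big),
\]
and consider the condition
\begin{equation}
\label{mainEq}
c(\cP)\ \ge\ d-r\quad\text{for every partition }\cP .
\end{equation}
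For $d-r$ columns of size $r+1$ the two conditions agree: summing \eqref{hallEq} over blocks gives \eqref{mainEq}, and a set violating \eqref{hallEq}, completed with singletons, violates \eqref{mainEq}.

When \eqref{mainEq} holds, call a partition {\em tight} if its cost is $d-r$. In this case $m([N])=d$, and the one-block partition is tight. Let $\kappa=\kappa(\Om)$ be the largest number of blocks in a tight partition. Our main result is the following.

\begin{framed}
\begin{theorem}
\label{mainThm}
Let \textbf{A1} and \textbf{A2} hold, with $X$ any variety of degree $D$.
\begin{itemize}
\item[(a)] $\sS(\Xs,\Om)$ is finite if and only if \eqref{mainEq} holds. It then has a largest element, of degree exactly $D^{\kappa}$.
\item[(b)] $\sS(\Xs,\Om)=\{\Xs\}$ if and only if \eqref{mainEq} holds and either $D=1$ or $\kappa=1$.
\item[(c)] If \eqref{mainEq} holds and $X$ is irreducible, every element of $\sS(\Xs,\Om)$ other than $\Xs$ has degree at least $D(D-1)$. This bound is attained when $\kappa=2$ and $D\ge2$.
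\end{itemize}
\end{theorem}
\end{framed}

Thus all nonlinear varieties are identified by the same patterns, namely those for which \eqref{mainEq} holds and is strict on every partition with two or more blocks. By (c), the condition for subspaces already singles out an irreducible $\Xs$ as the candidate of least degree, unless $D=2$. The smallest identifying patterns have a simple description.

\begin{corollary}
\label{minCor}
Let \textbf{A1} hold with $D\ge2$, and let every column have size $r+1<d$. Then $\sS(\Xs,\Om)=\{\Xs\}$ requires $N\ge d-r+1$. When $N=d-r+1$, it holds if and only if every nonempty {\em proper} subset of the columns satisfies \eqref{hallEq}.
\end{corollary}

\begin{example}
Take a cycle through the coordinates $r,\dots,d$, and add the coordinates $1,\dots,r-1$ to each of its edges. Any $n\le d-r$ edges of the cycle cover at least $n+1$ vertices. Hence these $d-r+1$ columns identify every variety satisfying \textbf{A1}, however large its degree.
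\end{example}

Our second theorem needs no algebraic structure. For $\F=\R$ or $\C$ and $\Xs\subset\F^d$, let
\[
\sH=\{x\in\F^d:\ x_{\omega_i}\in\Xs_{\omega_i}\ \text{for every }i\}
\]
be the set of points that the projections cannot rule out. Let $\Delta$ be the maximum of $d-c(\cP)$ over the partitions in which every block has $m(B)<d$, with $\Delta=-\infty$ if there are none.

\begin{theorem}
\label{realThm}
Let \textbf{A2} hold, let $X\subset\R^d$ be a countable union of $C^\infty$ submanifolds of dimension at most $r$, and let $\Xs=UX$. For almost every $U\in\R^{d\times d}$:
\begin{itemize}
\item[(a)] $\sH\setminus\Xs$ is empty if $\Delta<0$, and has Hausdorff dimension at most $\Delta$ otherwise.
\item[(b)] If $X$ is a nonempty compact $r$-dimensional submanifold without boundary, then $\sH\setminus\Xs$ has zero $r$-dimensional Hausdorff measure if and only if \eqref{mainEq} holds and $\kappa=1$.
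\end{itemize}
The bound in (a) is best possible for every $\Om$ with $\Delta\ge0$.
\end{theorem}

When the conditions in (b) hold, $\Xs$ is recovered as the support of $r$-dimensional Hausdorff measure on $\sH$.

\section{Proof of Theorem \ref{mainThm}}
\label{proofSec}
A point of $\sH$ is glued together from points of $\Xs$, one per column. We will study the tuples that can be glued. The first two lemmas hold over both $\F=\R$ and $\F=\C$, with manifolds and dimensions taken over $\F$.

Consider any pattern $\Om$ with columns $\omega_1,\dots,\omega_k$, and an invertible $U$ with rows $u_1,\dots,u_d$. Let $L=L(\Om,U)$ be the space of tuples $p=(p_1,\dots,p_k)\in(\F^d)^k$ such that
\[
u_jp_a=u_jp_b\quad\text{whenever } j\in\omega_a\cap\omega_b .
\]
Equivalently, $p\in L$ if there is $x\in\F^{\omega_{[k]}}$ with
\[
\Phi(U,p,x):=\big((Up_b)_{\omega_b}-x_{\omega_b}\big)_{b\in[k]}=0 .
\]
This vector $x=x(p)$ is unique and linear in $p$. Note that $L$ contains all constant tuples.

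A {\em stress} for subspaces $T_1,\dots,T_k\subset\F^d$ is a tuple of vectors $\lambda_b\in\F^d$, with $\lambda_b$ supported on $\omega_b$, such that
\[
\lambda_b^\T U\,T_b=0\ \text{ for every } b,\qquad \textstyle\sum_b\lambda_b=0 .
\]
The stresses form the annihilator of the image of $\prod_bT_b\times\F^{\omega_{[k]}}$ under $\Phi(U,\cdot,\cdot)$. So all stresses vanish if and only if $\prod_bT_b$ is transverse to $L$, which is equivalent to
\begin{equation}
\label{expectedEq}
\dim\Big(L\cap\prod_bT_b\Big)=m([k])-\sum_b\big(|\omega_b|-\dim T_b\big).
\end{equation}

The next lemma is the key step. Pairing a stress with a variation of generic data is familiar from rigidity theory \cite{connelly}, and the use of a multiplicative structure is in the spirit of Mather's theorem on generic projections \cite{mather}.

\begin{lemma}
\label{stressLem}
Let $M_1,\dots,M_k\subset\F^d$ be submanifolds. For almost every $U$, every $p\in L\cap\prod_bM_b$ and every stress $\lambda$ for the tangent spaces $T_{p_b}M_b$ satisfy
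\[
\sum_{b:\,p_b=q}\lambda_b=0\quad\text{for every }q\in\F^d .
\]
\end{lemma}

\begin{proof}
We build a family of manifolds, starting with $\F^{d\times d}\times\prod_bM_b\times\F^{\omega_{[k]}}$. For each $E$ in the family and each scalar component $\phi$ of $\Phi$, add the set
\[
\{z\in E:\ \phi(z)=0,\ d\phi|_{T_zE}\ne0\}
\]
if it is nonempty. It is a submanifold of dimension $\dim E-1$, so the family is finite. By Sard's theorem, almost every $U$ is a regular value of the projection $E\to\F^{d\times d}$ for every $E$ in the family. Fix such a $U$.

Let $z=(U,p,x(p))$, and let $E$ be a member of least dimension containing $z$. Then $d\Phi$ vanishes on $T_zE$. Since $U$ is a regular value, every matrix $\dot U$ extends to a vector $(\dot U,\dot p,\dot x)\in T_zE$. Therefore
\[
(\dot Up_b+U\dot p_b)_{\omega_b}=\dot x_{\omega_b},\qquad \dot p_b\in T_{p_b}M_b .
\]
Multiplying by $\lambda_b^\T$ and summing over $b$ gives $\sum_b\lambda_b^\T\dot Up_b=0$. As $\dot U$ is arbitrary, every stress at $p$ satisfies
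\begin{equation}
\label{momentEq}
\textstyle\sum_b\lambda_b\,p_b^\T=0 .
\end{equation}
Choose $w\in\F^d$ so that the numbers $\gamma_b=p_b^\T w$ differ whenever the points $p_b$ do. By \eqref{momentEq}, if $(\lambda_b)$ is a stress, then so is $(\gamma_b\lambda_b)$. Iterating, $\sum_bg(\gamma_b)\lambda_b=0$ for every polynomial $g$. Now take $g$ with $g(\gamma_b)=1$ when $p_b=q$, and $g(\gamma_b)=0$ otherwise.
\end{proof}

The {\em type} of a tuple is the partition of $[k]$ into classes of equal entries. To {\em merge} a set $B$ of columns is to replace them with the single column $\omega_B$.

\begin{lemma}
\label{dimLem}
For each $b$, let $A_b\subset\F^d$ be a countable union of submanifolds of dimension at most $r_b$. For almost every $U$, the tuples of type $\cP$ in $L\cap\prod_bA_b$ are covered by countably many manifolds of dimension at most
\begin{equation}
\label{dimEq}
m([k])-\sum_{B\in\cP}\Big(m(B)-\min_{b\in B}r_b\Big).
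\end{equation}
There are no such tuples if this number is negative.
\end{lemma}

\begin{proof}
Merge each block $B$. The common entry of that block lies in one of countably many submanifolds $M_B$ of dimension at most $\min_{b\in B}r_b$. Fix one choice of these manifolds. The merged tuple has distinct entries, so by Lemma \ref{stressLem} all its stresses vanish. Hence the intersection is transverse at every such tuple, and its dimension is given by \eqref{expectedEq} for the merged pattern.
\end{proof}

Call $q\in X$ {\em ambiguous} if $(Uq)_\omega=(Uq')_\omega$ for some $q'\in X\setminus\{q\}$ and some $\omega$ with $|\omega|>r$. Lemma \ref{dimLem}, applied to two copies of $\omega$, bounds the dimension of these pairs by $2r-|\omega|$. So the ambiguous points form a set of dimension less than $r$.

We say that a pattern with $k$ columns is {\em basic} if every nonempty $J\subset[k]$ satisfies
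\begin{equation}
\label{basicEq}
m(J)-r\ \ge\ \sum_{b\in J}\big(|\omega_b|-r\big),
\end{equation}
with equality for $J=[k]$. A basic pattern may have zero rows. Its space $L$ has codimension $\sum_b|\omega_b|-m([k])=r(k-1)$. The next lemma is a standard property of submodular functions (see \cite{narayanan}).

\begin{lemma}
\label{tightLem}
Assume \eqref{mainEq}. Merging each block of a tight partition gives a basic pattern. A tight partition with $\kappa$ blocks refines every tight partition.
\end{lemma}

\begin{proof}
Write $h(B)=m(B)-r$. Uniting blocks $Q_1,\dots,Q_n$ of a tight partition cannot lower its cost, so $h(\bigcup_aQ_a)\ge\sum_ah(Q_a)$. Equality holds when all blocks are united. This proves the first claim.

Let $B$ be a block of a tight partition with $\kappa$ blocks, and let $Q_1,\dots,Q_n$ be the blocks of another tight partition that meet $B$. Apply submodularity of $m$ to $B\cup Q_1\cup\dots\cup Q_{a-1}$ and $Q_a$, and sum over $a$:
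\[
h(B)+\sum_ah(Q_a)\ \ge\ h\Big(\bigcup_aQ_a\Big)+\sum_ah(B\cap Q_a).
\]
Thus $h(B)\ge\sum_ah(B\cap Q_a)$. Splitting $B$ into these pieces preserves tightness, so $n=1$.
\end{proof}

For the rest of this section $\F=\C$. An algebraic set is a finite union of smooth locally closed algebraic pieces. For such pieces, the set of $U$ where Lemma \ref{stressLem} fails is constructible and has measure zero. Hence Lemmas \ref{stressLem} and \ref{dimLem} hold for generic $U$.

We will use the following standard facts \cite{fulton}. For a variety $Z$, let $Z_\infty$ be the $r$-dimensional cone over its points at infinity. Call a linear map $f$ {\em regular on $Z$} if $\ker f\cap Z_\infty=\{0\}$. In that case $f|_Z$ is finite, $f(Z)$ is a variety, and $\deg f(Z)\le\deg Z$. Equality holds if $f$ is injective on a dense open subset of $Z$. For generic $U$ and $|\omega|\ge r$, the map $q\mapsto(Uq)_\omega$ is regular on $X$. Finally, the product $X^k$ has degree $D^k$, and its cone at infinity lies in $(X_\infty)^k$.

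\begin{lemma}
\label{degreeLem}
Let $\Om$ be basic with $k$ columns, and let $\cZ=L\cap X^k$. For generic $U$:
\begin{itemize}
\item[(i)] There is a dense open set $X^\circ\subset X$ of smooth points $q$ for which $L\cap(T_qX)^k$ contains only constant tuples.
\item[(ii)] $\cZ$ is a variety, each map $p\mapsto p_b$ is regular on $\cZ$, and the projective closures satisfy $\overline L\cap\overline{X^k}=\overline\cZ$.
\item[(iii)] $\deg\cZ=D^k$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{basicEq}, every partition costs at least $m([k])-r$. So for fixed algebraic sets $A_b$ of dimension at most $r$, Lemma \ref{dimLem} gives
\begin{equation}
\label{minEq}
\dim\Big(L\cap\prod_bA_b\Big)\ \le\ \min_b\,\dim A_b .
\end{equation}

(i) Fix a smooth point $q$ of $X$ on each component, and take all $A_b=T_qX$. The constant tuples already account for dimension $r$, so the property holds at these points. It is an open condition on $q$.

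(ii) Every component of $\overline L\cap\overline{X^k}$ has dimension at least $rk-r(k-1)=r$. Taking all $A_b=X$ in \eqref{minEq} gives $\dim\cZ\le r$. Taking all $A_b=X_\infty$ shows that the part at infinity has dimension at most $r-1$, so it contains no component. Replacing one factor $X_\infty$ with $\{0\}$ leaves a cone of dimension zero, which is $\{0\}$. This proves regularity.

(iii) By (i) and (ii), a generic point $p$ of any component of $\cZ$ has all its entries in $X^\circ$. Let $\lambda$ be a stress at $p$, and let $q$ be an entry of $p$. Replace $\lambda_b$ with zero whenever $p_b\ne q$. By Lemma \ref{stressLem}, the result is a stress for $T_1=\dots=T_k=T_qX$. By (i) and \eqref{expectedEq}, it vanishes. This holds for every entry $q$, so $\lambda=0$. Thus $L$ meets $X^k$ transversally at $p$, and B\'ezout's theorem gives $\deg\cZ=D^k$.
\end{proof}

When $X$ is irreducible, the constant tuples of $\cZ$ form one component, which we call the {\em diagonal}. Part (c) of the theorem rests on the next lemma.

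\begin{lemma}
\label{gapLem}
Let $X$ be irreducible with $D\ge2$, and let $\Om$ be basic with $k\ge2$ columns. For generic $U$, every component of $\cZ$ other than the diagonal has degree at least $D(D-1)$.
\end{lemma}

We first settle $k=2$ by a monodromy argument, as in \cite{fkt}. We then reduce to that case by letting two rows of $U$ collide. This reduction adapts to varieties the scheme of specializing and splitting at tight sets from the proofs of the GM-MDS theorem \cite{lovett,yildiz}.

\begin{lemma}
\label{twoLem}
In the setting of Lemma \ref{gapLem} with $k=2$, the variety $\cZ$ has exactly two components, of degrees $D$ and $D(D-1)$.
\end{lemma}

\begin{proof}
Here $|\omega_1\cap\omega_2|=r$. So $\cZ$ is the set of pairs in $X^2$ with the same image under a generic linear map $f:\C^d\to\C^r$. Over a dense open set $V\subset\C^r$, the map $f|_X$ is a covering with $D$ sheets.

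We claim that its monodromy group is the full symmetric group. Pirola and Schlesinger \cite{pirola} proved that the projection of an irreducible plane curve from a point outside the curve has full symmetric monodromy, except for finitely many points. Fix generic values for the last $r-1$ coordinates of $f$. By Bertini's theorem, this cuts out an irreducible curve of degree $D$ in $X$. A generic linear map to $\C^2$ sends it birationally onto a plane curve of degree $D$. A generic first coordinate of $f$ is such a map followed by projection from a generic point of the line at infinity. Hence loops in a single line of $\C^r$ already generate the symmetric group.

It follows that the pairs of distinct points in the fibers over $V$ form a connected covering of $V$, and hence an irreducible set. Every component of $\cZ$ maps finitely onto $\C^r$, so there are just two components. The diagonal has degree $D$, and Lemma \ref{degreeLem} gives the other degree.
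\end{proof}

Let $I_j=\{b:j\in\omega_b\}$ be the support of row $j$. Rows $j$ and $l$ {\em cross} if $I_j$ and $I_l$ intersect and neither contains the other. To {\em uncross} them is to replace $I_j$ with $I_j\cup I_l$ and $I_l$ with $I_j\cap I_l$.

\begin{lemma}
\label{uncrossLem}
Let $\Om'$ be obtained by uncrossing two rows of $\Om$, and suppose that both patterns are basic. If Lemma \ref{gapLem} holds for $\Om'$, then it holds for $\Om$.
\end{lemma}

\begin{proof}
Fix an invertible $U'$, with rows $u_1,\dots,u_d$, for which Lemmas \ref{degreeLem} and \ref{gapLem} hold for $\Om'$. Let $L'=L(\Om',U')$. For $t\ne0$, obtain $U_t$ from $U'$ by replacing row $l$ with $u_j+tu_l$.

We claim that $L(\Om,U_t)\to L'$ in the Grassmannian as $t\to0$. If $p\in L(\Om,U_t)$, then $u_jp_b$ is constant for $b\in I_j$, and $(u_j+tu_l)p_b$ is constant for $b\in I_l$. So $u_lp_b$ is constant on $I_j\cap I_l$. In any limit of such tuples, $u_jp_b$ is constant on $I_j$ and on $I_l$, hence on their union. The other rows are unchanged, so every limiting subspace lies in $L'$. All these spaces have codimension $r(k-1)$, and the claim follows.

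Call $U$ {\em bad} if $L(\Om,U)\cap X^k$ contains an irreducible variety of degree less than $D(D-1)$ other than the diagonal. The bad matrices form a constructible set, because varieties of bounded degree are parametrized by finitely many Chow varieties. Suppose Lemma \ref{gapLem} fails for $\Om$. Then the bad set is Zariski dense, and so it is dense in the Euclidean topology. Since $L(\Om,U)$ is continuous in invertible $U$, there are bad matrices whose spaces $L_n$ converge to $L'$. Let $Z_n\subset L_n\cap X^k$ be the corresponding varieties.

Effective projective cycles of fixed dimension and degree form a compact space, and convergent cycles have convergent supports \cite{chirka}. So along a subsequence, $\overline{Z_n}$ converges to the support of a nonzero $r$-cycle of degree less than $D(D-1)$. This support lies in $\overline{L'}\cap\overline{X^k}$. By the choice of $U'$, it is the closure of the diagonal.

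Pick $q$ in the set $X^\circ$ for $(\Om',U')$. Nonconstant tuples are dense in $Z_n$, so there are nonconstant $p^n\in Z_n$ tending to $(q,\dots,q)$. The tuple $(p^n_b-p^n_1)_{b\in[k]}$ is a nonzero element of $L_n$. Normalize it and pass to a limit $v$ along a subsequence. Since $X$ is smooth at $q$, we have $v\in L'\cap(T_qX)^k$. But $v\ne0$ and $v_1=0$, contradicting Lemma \ref{degreeLem}(i).
\end{proof}

With these tools we can prove Lemma \ref{gapLem} and then the theorem.

\begin{proof}(Lemma \ref{gapLem})
We use induction on $k$ and, for fixed $k$, downward induction on $\sum_j|I_j|^2\le dk^2$. By Lemma \ref{twoLem} we may assume $k\ge3$.

Suppose first that \eqref{basicEq} is an equality for some $J$ with $2\le|J|<k$. Then the columns in $J$ form a basic pattern, and so does the pattern obtained by merging $J$. Each has between $2$ and $k-1$ columns. Let $Z$ be a component of $\cZ$ other than the diagonal, and let $Z_J$ be its projection onto the entries in $J$. By Lemma \ref{degreeLem}(ii), $Z_J$ is a component for the pattern $J$, and $\deg Z_J\le\deg Z$. If $Z_J$ is not the diagonal, induction applies to it. Otherwise $Z$ is linearly isomorphic to a nondiagonal component for the merged pattern, and induction applies again.

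Now suppose that \eqref{basicEq} is strict whenever $2\le|J|<k$. We claim that two rows cross. Some row support has at least two elements, since $L$ has positive codimension. Take a minimal such support, and two elements $a,b$ of it. If no rows cross, every row that column $a$ shares with another column also belongs to column $b$. Then \eqref{basicEq} gives
\[
|\omega_a\cap\omega_b|=|\omega_a|+m([k]\setminus\{a\})-m([k])\ \ge\ r .
\]
This contradicts strictness for $J=\{a,b\}$.

Uncross two crossing rows. This preserves every $|\omega_b|$, preserves $m([k])$, and lowers each $m(J)$ by at most one. By strictness, the new pattern is basic. It has a larger value of $\sum_j|I_j|^2$, so induction and Lemma \ref{uncrossLem} finish the proof.
\end{proof}

\begin{proof}(Theorem \ref{mainThm})
Each $\Xs_{\omega_i}$ is closed by regularity. So $\sH$ is algebraic and contains every element of $\sS=\sS(\Xs,\Om)$. Conversely, every variety $Y$ with $\Xs\subset Y\subset\sH$ belongs to $\sS$.

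Suppose $c(\cP)<d-r$ for some $\cP$. Consider the pairs $(p,x)\in X^{|\cP|}\times\C^d$ with $(Up_B)_{\omega_B}=x_{\omega_B}$ for every $B\in\cP$. They form a nonempty set cut out by $\sum_Bm(B)$ equations, so its dimension is at least $d-c(\cP)>r$. The map $(p,x)\mapsto x$ sends this set into $\sH$ with finite fibers. Hence $\dim\sH>r$, and $\sH$ contains infinitely many irreducible varieties $G$. Each $\Xs\cup G$ lies in $\sS$, so $\sS$ is infinite.

Now assume \eqref{mainEq}. Merge the blocks of a tight partition with $\kappa$ blocks. By Lemma \ref{tightLem} the resulting pattern is basic. Let $\cZ$ be its variety of tuples, and put $\Ys=x(\cZ)$, so that $\Xs\subset\Ys\subset\sH$.

The map $x$ is regular on $\cZ$, because $\cZ_\infty\subset(X_\infty)^\kappa$ and each $q\mapsto(Uq)_{\omega_B}$ is regular on $X$. It is injective on the tuples with no ambiguous entry, and by Lemma \ref{degreeLem}(ii) these contain a dense open subset of $\cZ$. Thus $x$ preserves the degree of $\cZ$ and of each component. In particular, $\Ys$ is a variety of degree $D^\kappa$.

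Every point of $\sH$ is glued from a tuple in $L(\Om,U)\cap X^N$. If the type of that tuple is tight, then the point lies in $\Ys$, by Lemma \ref{tightLem}. Any other type $\cP$ contributes a set of dimension at most $d-c(\cP)<r$, by Lemma \ref{dimLem}. So every variety in $\sH$ is a union of components of $\Ys$. This proves (a).

Comparing degrees, $\Ys=\Xs$ if and only if $D=1$ or $\kappa=1$. No proper union of components of $\Xs$ lies in $\sS$, since a generic point of an omitted component is unambiguous, and its projections are missed. This proves (b).

Finally, let $X$ be irreducible. Each component of $\cZ$ maps onto $X$ in every entry, so each component of $\Ys$ lies in $\sS$. An element of $\sS$ other than $\Xs$ contains the image of a nondiagonal component. Lemmas \ref{gapLem} and \ref{twoLem} now give (c).
\end{proof}

If $\Xs$ is a subspace defined over $\R$, so is $\sH$. When \eqref{mainEq} fails, $\dim\sH>r$, and every $r$-dimensional subspace of $\sH$ close to $\Xs$ has the same projections. The competitors can thus be taken real and linear, which recovers both directions of \cite[Theorem 1]{pbn}.

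\section{Implications for nonlinear matrix completion}
\label{mcSec}
In nonlinear matrix completion \cite{ongie}, the columns of a partially observed matrix lie on an unknown variety, and the matrix may have full rank. In this section we assume \textbf{A1} and:
\begin{itemize}
\item[\textbf{A3}] $X$ is irreducible, and the data columns are drawn independently from a distribution on $\Xs$ that gives no mass to proper algebraic subsets.
\end{itemize}
A variety $Y$ {\em fits} a column $y$ observed on $\omega$ if $y_\omega\in Y_\omega$.

\subsection*{Sufficient conditions for completion}
For fixed $r$ and $D$, a number of columns linear in $d$ is enough, even with only $r+1$ entries observed in each.

\begin{corollary}
\label{completionCor}
Let $D\ne2$, and let $\Om$ have $d-r$ columns of size $r+1$ satisfying \eqref{hallEq}. Suppose that $\binom{D+r+1}{r+1}-1$ data columns are observed on each $\omega_i$. Almost surely, $\Xs$ is the only variety of degree at most $D$ that fits them, and each of them has a unique completion in $\Xs$. For $D=2$ and $r+1<d$, the same holds with the $d-r+1$ columns of an identifying pattern from Corollary \ref{minCor}.
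\end{corollary}

\subsection*{Validating a completion}
One further data column per set can test the output of any algorithm, with no prior bound on the degree. This extends the test for subspaces in \cite[Corollary 3]{pbn}.

\begin{corollary}
\label{validationCor}
Let \textbf{A2} and \eqref{mainEq} hold, with $\kappa=1$. Suppose that one data column is observed on each $\omega_i$, and let $Y$ be an irreducible variety chosen independently of these columns. Almost surely, $Y$ fits all of them if and only if $Y=\Xs$.
\end{corollary}

\subsection*{Remarks}
The condition in Corollary \ref{minCor} was introduced in \cite{lie,scmd} to certify that a fitted subspace belongs to a union of subspaces in general position. Theorem \ref{mainThm} shows that it governs all nonlinear varieties, including unions of subspaces with arbitrary intersections and dependencies.

Random patterns meet this condition. Let $r\le d/6$ and $0<\epsilon\le1$, and draw $d-r+1$ independent uniform columns of a size at least $\max\{9\log(d^2/\epsilon)+12,\,2r\}$. By \cite[Theorem 2]{pbn}, any given $d-r$ of them satisfy \eqref{hallEq} on all subsets with probability at least $1-\epsilon/d$. A union bound and the proof of Corollary \ref{minCor} then give \eqref{mainEq} and $\kappa=1$ with probability at least $1-\epsilon$.

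Our proofs vary all entries of $U$. They do not cover coordinate changes restricted to rotations, or the structured subspaces of \cite{lovett,yildiz,bdg}.

\section{Graphical interpretation}
\label{graphSec}
Let $r=1$ and let every column have size two, so that the columns are the edges of a graph on $[d]$. The number $m(B)-1$ is at least the rank of $B$ in the cycle matroid, with equality exactly when $B$ is connected. Hence \eqref{mainEq} says that the graph is connected. A partition is then tight exactly when each part is connected and every cycle lies within one part. So $\kappa$ is the number of biconnected components, counting bridges. A line is identified by any connected graph, and any other curve by exactly the connected graphs with no cut vertex.

For general $r$, consider the bipartite graph that joins row $j$ to column $i$ when $j\in\omega_i$. Following \cite{pbn}, call it {\em $s$-row-connected} if it stays connected after any $s-1$ row vertices are deleted. It was shown there that subspaces require $r$-row-connectivity.

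\begin{corollary}
\label{graphCor}
Under \textbf{A1} and \textbf{A2}, identifying a variety with $D\ge2$ requires $(r+1)$-row-connectivity. This is not sufficient when $r=2$.
\end{corollary}

\section{Conclusions}
We have characterized the sampling patterns that identify a variety in generic coordinates. The answer depends on the variety only through its dimension and on whether it is linear. The condition for subspaces leaves finitely many candidates, whose union has degree $D^\kappa$, and its strict form leaves one. The strict form also governs compact real manifolds.

\section*{Appendix}

\subsection*{Proof of Theorem \ref{realThm}}
We use Lemmas \ref{stressLem}--\ref{tightLem} with $\F=\R$.

(a) Let $y\in\sH\setminus\Xs$. Choose $p_i\in X$ with $(Up_i)_{\omega_i}=y_{\omega_i}$, and let $\cP$ be the type of $p$. No block has $m(B)=d$, since $y$ would then lie in $\Xs$. The point $y$ consists of $x(p)$ and $d-m([N])$ further coordinates. By Lemma \ref{dimLem}, such points are covered by countably many smooth images of manifolds of dimension at most $d-c(\cP)\le\Delta$.

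(b) If \eqref{mainEq} holds and $\kappa=1$, then $\Delta<r$, and (a) applies.

Otherwise, take a partition $\cP$ of least cost, with $\kappa$ blocks if \eqref{mainEq} holds. Merge its blocks, and call the new columns $\omega_1,\dots,\omega_k$. Fix $q_0\in X$ and let $T=T_{q_0}X$. For almost every $U$, each map $v\mapsto(Uv)_{\omega_b}$ is injective on $T$. Lemma \ref{dimLem} and the minimality of $c(\cP)$ give
\[
\dim(L\cap T^k)\ \le\ m([k])-c(\cP).
\]
The right side is the least possible dimension, so \eqref{expectedEq} holds, and $L$ is transverse to $X^k$ at $(q_0,\dots,q_0)$. Near that point $L\cap X^k$ is a manifold on which $x$ is an immersion. Adding the unobserved coordinates, $\sH$ contains a manifold of dimension $d-c(\cP)$. If \eqref{mainEq} fails, this dimension exceeds $r$, and we are done.

It remains to treat the case where \eqref{mainEq} holds and $k=\kappa\ge2$. Choose a neighborhood $V$ of $q_0$ in $X$ on which $q\mapsto(Uq)_{\omega_1}$ is an embedding and $L\cap(T_qX)^k$ contains only constant tuples. Let $\rho$ be a linear map onto $\R^{r(k-1)}$ with kernel $L$. For $q\in V$, define
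\[
F_q:X^{k-1}\to\R^{r(k-1)},\quad F_q(p_2,\dots,p_k)=\rho(q,p_2,\dots,p_k).
\]
This map has a nondegenerate zero at $(q,\dots,q)$. If it had no other zero, then by compactness every value near $0$ would have exactly one preimage. That is impossible, since a map from a compact manifold without boundary to a Euclidean space of the same dimension has degree zero modulo $2$.

So there is a nonconstant $p\in L\cap X^k$ with $p_1=q$. If $q$ is unambiguous, then $x(p)\notin\Xs$: an equality $x(p)=Uq'$ with $q'\in X$ would force $q'=q$, and then $p_b=q$ for every $b$. Hence the projection of $\sH\setminus\Xs$ onto $\omega_1$ contains $(Uq)_{\omega_1}$ for almost every $q\in V$. It follows that $\sH\setminus\Xs$ has positive $r$-dimensional measure.

To see that (a) is sharp, let $\cP$ attain $\Delta\ge0$, and merge its blocks into $\omega_1,\dots,\omega_k$. Every nonempty $J\subset[k]$ satisfies $\sum_{b\in J}(|\omega_b|-r)\le m(J)$. This follows from the optimality of $\cP$ when $m(J)<d$, and from $c(\cP)\le d$ when $m(J)=d$. By Hall's theorem there are disjoint sets $\upsilon_b\subset\omega_b$ of sizes $|\omega_b|-r$. Let $X$ be the union of the $r$-dimensional affine spaces
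\[
X_b=\{y:\ y_{\upsilon_b}=0,\ \ y_j=1\text{ for }j\notin\omega_b\}.
\]
For $U=I$, the conditions $y_{\omega_b}\in(UX_b)_{\omega_b}$ are $c(\cP)$ independent affine equations. They have the solution $0$, which lies outside $X$. So for every $U$ near $I$, they define a $\Delta$-dimensional affine space in $\sH$ with a point outside the closed set $UX$. \hfill$\square$

\subsection*{Proof of Corollary \ref{minCor}}
The partition into singletons costs $N$. If $N<d-r$, then \eqref{mainEq} fails. If $N=d-r$ and \eqref{mainEq} holds, then $\kappa=N\ge2$. So let $N=d-r+1$.

Suppose every proper subset satisfies \eqref{hallEq}. Then any $d-r$ columns cover all rows, and every partition with at least two blocks costs at least $N>d-r$. Thus \eqref{mainEq} holds and $\kappa=1$. This direction does not use the size of the columns.

Conversely, a proper subset violating \eqref{hallEq}, completed with singletons, gives a partition with at least two blocks and cost at most $N-1=d-r$. Theorem \ref{mainThm}(b) now gives all the claims. \hfill$\square$

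\subsection*{Proof of Corollary \ref{completionCor}}
The projection of $\Xs$ onto $\omega_i$ is regular and generically injective, so $\Xs_{\omega_i}$ is an irreducible hypersurface of degree $D$ in $\C^{r+1}$. Let $g_i$ be its equation. The polynomials of degree at most $D$ in $r+1$ variables form a space of dimension $\binom{D+r+1}{r+1}$. Consider those that vanish on the data columns observed on $\omega_i$ so far. By \textbf{A3}, each new column almost surely lowers the dimension of this space, until only scalar multiples of $g_i$ remain. The stated number of columns therefore suffices to reach that point.

Let $Y$ have degree at most $D$ and fit the data. The closure of $Y_{\omega_i}$ has components of dimension at most $r$ and total degree at most $D$. Hence a nonzero polynomial of degree at most $D$ vanishes on it, and this polynomial must be a multiple of $g_i$. So $Y\subset\sH$. By the proof of Theorem \ref{mainThm}, $Y$ is a union of components of $\Ys$ and lies in $\sS(\Xs,\Om)$. Parts (b) and (c) give $Y=\Xs$. Completions are unique because, almost surely, no data column comes from an ambiguous point. \hfill$\square$

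\subsection*{Proof of Corollary \ref{validationCor}}
Clearly $\Xs$ fits the data. If $Y\ne\Xs$, then by Theorem \ref{mainThm}(b) the closure of some $Y_{\omega_i}$ differs from $\Xs_{\omega_i}$. This closure is irreducible of dimension at most $r$, so it does not contain $\Xs_{\omega_i}$. By \textbf{A3}, $Y$ fits the $i^{th}$ column with probability zero. \hfill$\square$

\subsection*{Proof of Corollary \ref{graphCor}}
Assume \eqref{mainEq}, and suppose that deleting $r$ rows disconnects the graph. Every remaining row is adjacent to a column, so each connected component contains a column. The columns thus split into two nonempty blocks that share at most $r$ rows. This partition costs at most $(d+r)-2r=d-r$, so $\kappa\ge2$.

For $r=2$ and $d=6$, take the columns $\{1,2,3\}$, $\{1,4,5\}$, $\{2,4,6\}$ and $\{3,5,6\}$. Any two complementary blocks share at least three rows, so the graph is $3$-row-connected. But $N=d-r$, which is too few by Corollary \ref{minCor}. \hfill$\square$

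\end{document}
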